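\documentclass[a4paper,10pt]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rmq}[theo]{Remark}
\newtheorem*{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\title{Finite mixture regression with a common variance: the best exponent for proper estimation in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study mixtures of a fixed number $k\geq2$ of sparse Gaussian linear regressions, with a scalar response, a common variance, bounded coefficients and a bounded fixed design.
Oracle inequalities for penalized likelihood give a squared Hellinger risk of order $1/n$, but they concern global optimizers.
We determine how much of this rate remains for estimators which run in polynomial time and return a mixture of a bounded number of regressions.
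Rates are given up to polynomial factors in the sparsity, in $\log(np)$ and in the constants of the design assumptions.
Under the restricted eigenvalue condition, for rational mixing proportions, and if $\mathrm{NP}\neq\mathrm{RP}$, the best rate is $n^{-2/(2k-1)}$ when the proportions have distinct subset sums, and no polynomial rate is possible otherwise.
The lower bounds hold for well-conditioned designs, with known proportions and variance.
The upper bound is reached by convex programs, with no initialization and no separation of the components.
For distinct subset sums, the same method gives $n^{-1/k}$ for every bounded design, and $1/n$ if the restricted eigenvalue condition holds on the design points where the components are separated.
\end{abstract}
\maketitle

\section{Introduction}

A mixture of regressions clusters the observations $(x_i,y_i)_{1\le i\le n}$ according to the way in which $y_i$ depends on $x_i\in\R^p$.
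When $p$ is large and only $d$ variables matter in each cluster, the statistical theory of this model is well developed.
St\"adler, B\"uhlmann and van de Geer \cite{SBG} prove an oracle inequality with a rate of order $1/n$ for the $\ell_1$-penalized likelihood.
Their assumption on the design is of the following type, due to Bickel, Ritov and Tsybakov \cite{BRT}.

\begin{assum}[RE]
There is $\kappa\in(0,1]$ such that, for all $J\subset\{1,\dots,p\}$ with $|J|\le d$ and all $\delta\in\R^p$ with $\|\delta_{J^c}\|_1\le\|\delta_J\|_1$,
$$\avg(\delta^tx_i)^2\geq\kappa^2\|\delta_J\|_2^2 .$$
\end{assum}

Without this assumption, Meynet \cite{Mey} obtains a rate of order $n^{-1/2}$.
Devijver \cite{Dev}, extending a theorem of Cohen and Le Pennec \cite{CLP}, uses the Lasso only to build a small random collection of models.
She refits each model by maximum likelihood and selects one of them.
The oracle inequality for this Lasso-MLE procedure has a penalty of order $1/n$ and needs no eigenvalue condition.

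The Lasso and the random collection are there to make the estimator computable.
However, the theorems concern global or almost global optimizers of non-convex criteria, while the estimators are computed by an EM algorithm.
We ask which rate can be guaranteed, under assumptions of this kind, by a procedure that runs in polynomial time.
Since the purpose is clustering, the procedure has to be \emph{proper}: its output must be a mixture of a bounded number of regressions.

The algorithmic guarantees that we know need much more than (RE).
They assume a good starting point \cite{YC}, or a design rich enough to identify the moment tensors of the coefficients \cite{CL}, or Gaussian covariates.
In the last case Cao, Qi and Wang \cite{CQW} learn the distribution in time polynomial in $k$ and $p$.
On the negative side, a gap between $d$ and $d^2$ observations has been identified for Gaussian covariates \cite{FLWY,BrB,AV}, and this is a polynomial factor in the sparsity.
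Yi, Caramanis and Sanghavi \cite{YCS} show that fitting a noiseless mixture exactly is NP-hard, which gives no lower bound on the risk with noise.
Zhang, Wainwright and Jordan \cite{ZWJ} do derive a bound on the risk from a worst-case assumption, for one sparse regression with an ill-conditioned design.
Without covariates nothing is lost: He and Cheng \cite{HC} reach the parametric rate for Gaussian location mixtures with a proper polynomial-time estimator.

Our main result is the following.
Consider $k\geq2$ components, a scalar response, a common variance, and bounded coefficients and covariates.
For a vector $\pi$ of positive proportions, put
$$\gamma(\pi)=\min\Big\{\Big|\sum_{r\in I}\pi_r-\sum_{r\in I'}\pi_r\Big| \;:\; I,I'\subset\{1,\dots,k\},\ I\neq I'\Big\}.$$
This gap is positive for almost every $\pi$.
It vanishes for $(\frac12,\frac12)$, and also for $(\frac16,\frac13,\frac12)$.
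Let $\alpha(\pi)$ be the best exponent $\alpha$ such that, under (RE), a proper polynomial-time estimator has a risk at most $n^{-\alpha}$ times a polynomial in $d$, $\log(np)$ and $1/\kappa$.
If $\pi$ is rational and $\mathrm{NP}\neq\mathrm{RP}$, then
$$\alpha(\pi)=\frac{2}{2k-1}\quad\text{if }\gamma(\pi)>0,\qquad\qquad\alpha(\pi)=0\quad\text{if }\gamma(\pi)=0 .$$
With unlimited computation the exponent is $1$ in both cases.
Thus the rate $1/n$ is lost as soon as there are two clusters, and the rate $n^{-1/2}$ is lost as soon as there are three.

Several ingredients come from elsewhere.
We encode the $k$ regressions by one vanishing polynomial, as in generalized principal component analysis \cite{VMS} and, without covariates, in Lindsay's method of moments \cite{Lin}.
We estimate this polynomial with constraints of Dantzig selector type \cite{CT,RT}.
The comparison of mixing measures by Newton interpolation follows Wu and Yang \cite{WY}, and the scale $n^{-1/(4k-2)}$ is that of Heinrich and Kahn \cite{HK}.
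The final selection uses the tests of Baraud and Birg\'e \cite{BB}.
Decoding labels from vectors is a standard way of using Label Cover, see for instance \cite{BRS}.

We end with some notation.
For two densities, $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$.
For two conditional densities, the loss is
$$h_n^2(s,t)=\avg h^2\big(s(\cdot|x_i),t(\cdot|x_i)\big).$$
It is equivalent, up to constants, to the Jensen-Kullback-Leibler loss of \cite{CLP,Dev}.
We write $\Phi(\cdot|m,\sigma^2)$ for the Gaussian density.
For a function $g$ of $x$, we put $\|g\|_n^2=\avg g(x_i)^2$.
For a polynomial $P$, we denote by $\|P\|_1$ the sum of the absolute values of its coefficients; this norm is submultiplicative.

Section \ref{secProc} describes the model and the procedure.
The upper and lower bounds are stated in Section \ref{secMain} and proved in Section \ref{secProof}.
The proofs of five lemmas are deferred to the Appendix.

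\section{A polynomial-time procedure}\label{secProc}

\subsection{Gaussian mixture regression model}\label{secModel}
The design $x_1,\dots,x_n\in[-1,1]^p$ is fixed.
The responses $y_i\in\R$ are independent, with densities
\begin{equation}\label{model}
s_0(y|x_i)=\sum_{r=1}^k\pi_r\,\Phi(y|\beta_r^tx_i,\sigma^2).
\end{equation}
Each $\beta_r$ belongs to $[-A_\beta,A_\beta]^p$ and has at most $d$ nonzero coordinates, with $1\le d\le p$.
We assume that $0<a_\sigma\le\sigma\le A_\sigma$.
The vectors $\beta_r$ may be arbitrarily close to each other, or equal.

For $\mu\in\R^k$ we put
$$f_\mu=\sum_{r=1}^k\pi_r\Phi(\cdot|\mu_r,\sigma^2),\qquad m_j(\mu)=\sum_{r=1}^k\pi_r\mu_r^j .$$
For $B=(b_1,\dots,b_k)\in(\R^p)^k$ we write $Bx=(b_1^tx,\dots,b_k^tx)$ and $s_B(\cdot|x)=f_{Bx}$.
The vector of true means at $x_i$ is $\mu_i=\beta x_i$.
One statement will use the following stronger form of (RE).

\begin{assum}[S]
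There is $\theta\in(0,1]$ such that (RE) still holds, with the same normalization $1/n$, when the sum is restricted to the indices $i$ for which $\min_{r\neq r'}|\mu_{ir}-\mu_{ir'}|\geq\theta$.
\end{assum}

We set
$$M=\frac{2d\log(3np)}{\kappa\theta},$$
with $\kappa=1$ if (RE) is not assumed and $\theta=1$ if (S) is not assumed.
In the upper bounds, $C$ denotes a computable constant which depends only on $k,A_\beta,a_\sigma,A_\sigma$ and on a lower bound $\gamma$ for $\gamma(\pi)$.
Its value may change from line to line.

An estimator is \emph{$K$-proper} if it returns the parameters of a conditional density $\sum_{r=1}^K\hat\pi_r\Phi(y|\hat\beta_r^tx,\hat\sigma_r^2)$.
No sparsity and no bound is imposed on these parameters.
It \emph{runs in polynomial time} if it is computed by a randomized Turing machine in time polynomial in $n$, $p$ and the length of the design, which is given in rational numbers.
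The machine may read as many binary digits of the responses as its time allows.

\subsection{The procedure}\label{secSteps}
Suppose first that $\pi$ and $\sigma$ are known.
Let $H_j(y)=E(y+\mathrm i\sigma Z)^j$ with $Z\sim N(0,1)$.
These Hermite polynomials satisfy $E\,H_j(y_i)=m_j(\mu_i)$.
Define two linear forms on polynomials in $(x,y)$ by their values on monomials:
$$\hat L(x^ay^j)=\avg x_i^a H_j(y_i),\qquad L(x^ay^j)=\avg x_i^a\,m_j(\mu_i).$$
Thus $L(P)=\avg\sum_r\pi_rP(x_i,\mu_{ir})$, and $\hat L$ is an unbiased estimator of $L$.
To $B$ we attach the polynomials
$$Q_B(x,y)=\prod_{r=1}^k(y-b_r^tx),\qquad m_{B,j}(x)=m_j(Bx).$$
Put $R=\lceil dA_\beta\rceil$ and $T=k(2R)^k$, and let $\lambda=M^Cn^{-1/2}$ be given by Lemma \ref{lemDev}.
We say that $B$ \emph{has radius $\rho$} if $\|b_r\|_1\le R$ and $\|b_r-\beta_r\|_1\le\rho$ for all $r$.
The starting point $B=0$ has radius $R$.
Steps 1 to 3 below take a pair $(B,\rho)$ and, under (RE), reduce the radius.

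\smallskip
\emph{Step 1: estimation without labels.}
By linear programming, find $Q(x,y)$ of total degree $k$, in which $y^k$ has coefficient one, such that
\begin{equation}\label{LP1}
\|Q\|_1\le T,\qquad\|Q-Q_B\|_1\le T\rho,\qquad|\hat L(QP)|\le T\lambda
\end{equation}
for all monomials $P(x,y)$ of degree at most $k$.
For $1\le j<k$, find $g_j(x)$ of degree at most $k$ such that
\begin{equation}\label{LP2}
\|y^j-g_j\|_1\le T,\qquad\|g_j-m_{B,j}\|_1\le T\rho,\qquad|\hat L((y^j-g_j)P)|\le T\lambda
\end{equation}
for all monomials $P(x)$ of degree at most $k$.

\smallskip
\emph{Step 2: labelling.}
For each $i$, let $\tilde\mu_i$ minimize
$$F_i(\mu)=\sum_{r=1}^k\pi_rQ(x_i,\mu_r)^2+\sum_{j=1}^{k-1}\big(m_j(\mu)-g_j(x_i)\big)^2$$
over the grid of mesh $1/n$ in $[-R,R]^k$.

\smallskip
\emph{Step 3: sparse regression.}
For a tolerance $\epsilon$ given in Section \ref{secUpper}, replace $b_r$ by a solution of
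\begin{equation}\label{LP3}
\min\Big\{\|b\|_1:\ \avg|\tilde\mu_{ir}-b^tx_i|\le\epsilon\Big\}.
\end{equation}

\emph{Step 4: refitting.}
After the last round, linearize the moments around $B$:
$$\bar m_{B',j}(x)=m_{B,j}(x)+j\sum_{r=1}^k\pi_r(b_r^tx)^{j-1}(b_r'-b_r)^tx .$$
Over a convex set $\mathcal C$ given in Section \ref{secUpper}, compute the least squares estimator
\begin{equation}\label{refit}
\hat B\in\underset{B'\in\mathcal C}{\operatorname{argmin}}\ \avg\sum_{j=1}^{2k-1}\big(H_j(y_i)-\bar m_{B',j}(x_i)\big)^2 .
\end{equation}

\emph{Step 5: selection.}
Round $\hat B$ at random to a grid, which makes it sparse.
As $\pi$ and $\sigma$ are in fact unknown, do all of this for each $(\pi,\sigma)$ in a grid of mesh $n^{-2}$.
This gives a random collection of sparse mixtures, and Lemma \ref{lemSel} selects one of them.

\subsection{Why do the proportions matter?}
We give an informal explanation for $k=2$.
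Let $\delta(x)=(\beta_1-\beta_2)^tx$.
Given $x$, the variance of the response is $\sigma^2+\pi_1\pi_2\delta(x)^2$, and its third central moment is $\pi_1\pi_2(\pi_2-\pi_1)\delta(x)^3$.
The variance gives $|\delta(x_i)|$.
A proper estimator must also choose signs which make these values a linear function of $x_i$, and this is a combinatorial problem.

If $\pi_1=\pi_2$, the law of $y_i$ says nothing about the sign of $\delta(x_i)$.
If $\pi_1\neq\pi_2$, the third moment gives the sign, but only when $|\delta|^3$ exceeds $n^{-1/2}$.
At the scale $|\delta|\approx n^{-1/6}$ the signs are hidden again, and a wrong fit of the variance costs $\delta^4\approx n^{-2/3}$.

\section{Risk bounds in polynomial time}\label{secMain}

\begin{theo}\label{thmUpper}
Fix $k\geq2$, $\gamma>0$, $A_\beta$, $a_\sigma$ and $A_\sigma$.
Consider the model of Section \ref{secModel}, with unknown $\beta$, $\sigma$ and $\pi$, and assume that $\gamma(\pi)\geq\gamma$.
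In each of the following cases there is a $k$-proper estimator $\hat s$, which is given $d,\kappa,\theta$ and runs in polynomial time, such that
$$E\,h_n^2(s_0,\hat s)\le M^C\,n^{-\alpha}:$$
\begin{itemize}
\item[(a)] $\alpha=1/k$, for every design in $[-1,1]^p$;
\item[(b)] $\alpha=2/(2k-1)$, under (RE);
\item[(c)] $\alpha=1$, under (S).
\end{itemize}
The estimator has at most $M^Cn^{1-\alpha}$ nonzero regression coefficients.
\end{theo}

\begin{theo}\label{thmLower}
Assume that $\mathrm{NP}\neq\mathrm{RP}$.
Fix $K\geq k\geq2$, positive rational proportions $\pi$, a bound $A_\beta>0$, and $\sigma=1$.
There are constants $c,\kappa>0$ with the following property.
Let $\hat s$ be a $K$-proper polynomial-time estimator, which may depend on all these quantities, and let $a\geq2$ be an integer.
Then, for infinitely many $p$ and for $n=p^a$, there are a design in $[-1,1]^p$ with
$$\avg x_ix_i^t\succeq\kappa^2I_p$$
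and coefficients $\beta_r\in[-A_\beta,A_\beta]^p$ such that, in the model \eqref{model},
$$E\,h_n^2(s_0,\hat s)\geq\begin{cases}c\,n^{-2/(2k-1)}(\log n)^{-2}&\text{if }\gamma(\pi)>0,\\ c&\text{if }\gamma(\pi)=0.\end{cases}$$
\end{theo}

For $\sigma=1$ and given $\pi$ and $A_\beta$, let $\alpha(\pi)$ be the supremum of the $\alpha\geq0$ with the following property: for some constants $K$ and $C$, a $K$-proper polynomial-time estimator has risk at most $M^Cn^{-\alpha}$, for all $n,p,d,\kappa$, all designs satisfying (RE) and all $\beta$ as in Section \ref{secModel}.

\begin{cor}\label{corExp}
Assume that $\mathrm{NP}\neq\mathrm{RP}$, that $k\geq2$ and that $\pi$ is rational.
Then $\alpha(\pi)=2/(2k-1)$ if $\gamma(\pi)>0$, and $\alpha(\pi)=0$ if $\gamma(\pi)=0$.
\end{cor}

\begin{proof}
Theorem \ref{thmUpper}(b) bounds $\alpha(\pi)$ from below.
The instances of Theorem \ref{thmLower} satisfy (RE) with $d=p=n^{1/a}$ and a constant $\kappa$, so that $M^C=n^{C/a+o(1)}$.
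A larger exponent would contradict Theorem \ref{thmLower} for $a$ large.
\end{proof}

The loss is purely computational.
Indeed, Lemma \ref{lemSel}, applied to all the $d$-sparse parameters in a grid of mesh $1/n$, gives a $k$-proper estimator with risk $M^C/n$ for every design and every $\pi$.

Theorem \ref{thmLower} applies in particular to the estimators of \cite{SBG,Mey,Dev}, with a bounded number of components, whenever they are computed with polynomially many restarts and iterations of EM.
In the hard instances $n$ is much larger than $p$, so one could keep all the variables.
The difficulty therefore lies already in the refitting step of the Lasso-MLE procedure, and a better model collection cannot remove it.

\begin{rmq}
If $\pi$ and $\sigma$ are known, the proof of (b) also gives $\max_r\|\hat b_r-\beta_r\|_1\le M^Cn^{-1/(4k-2)}$ with probability at least $1-1/n$.
The joint law of the label and the response at each $x_i$ is then estimated to the same order in total variation.
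Hence the misclassification probability of the maximum a posteriori rule, for a new response at $x_i$, exceeds that of the Bayes rule by at most $M^Cn^{-1/(4k-2)}$.
\end{rmq}

\begin{rmq}
The degree of the running time grows with $k$, and we have not optimized the power of $M$.
We do not know whether the exponent $1/k$ in (a) is optimal.
The upper bounds do not cover unequal variances or multivariate responses.
The lower bound concerns proper estimators only: in our instances a good conditional density is easy to write down, but it is not a mixture of a few regressions.
\end{rmq}

\section{Tools for proof}\label{secProof}

\subsection{General results on mixtures and on random collections}
The lemmas of this subsection are proved in the Appendix.
The first one shows that the proportions identify the labels at a single design point.

\begin{lem}\label{lemLabel}
Let $Q$ be a monic real polynomial of degree $k$ in one variable, with $\|Q\|_1\le T$.
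Let $g_1,\dots,g_{k-1}\in\R$, and put $F(\mu)=\sum_r\pi_rQ(\mu_r)^2+\sum_{j=1}^{k-1}(m_j(\mu)-g_j)^2$.
Then, for all $\mu,\mu'\in[-T,T]^k$ and a constant $C_k$ depending only on $k$,
$$\gamma(\pi)^2\,\|\mu-\mu'\|_\infty^{2k}\le C_kT^{2k}\big(F(\mu)+F(\mu')\big).$$
\end{lem}

In the second one, the dependence on the size of the means has to be polynomial.

\begin{lem}\label{lemHell}
If $R\geq1$ and $\mu,\mu'\in[-R,R]^k$, then
$$h^2(f_\mu,f_{\mu'})\le C R^{4k}\max_{1\le j\le2k-1}\big(m_j(\mu)-m_j(\mu')\big)^2,$$
where $C$ depends only on $k$, $a_\sigma$ and a lower bound for $\min_r\pi_r$.
\end{lem}

It is classical that two distributions with $k$ atoms can share $2k-2$ moments.
We need them to have the same, prescribed, weights.

\begin{lem}\label{lemTwins}
For all positive proportions $\pi$ with $k\geq2$, there are $u\neq u'$ in $[-1,1]^k$ such that $m_j(u)=m_j(u')$ for $j\le2k-2$.
If $\gamma(\pi)=0$, one can have $\sum_r\pi_r\delta_{u_r}=\sum_r\pi_r\delta_{u'_r}$.
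If $\pi$ is rational, the coordinates can be taken algebraic.
\end{lem}

The next lemma selects within a random subcollection of a deterministic collection, which is the situation studied in \cite{Dev}.
For positive conditional densities $t,t'$, put
$$\mathbf T(t,t')=\avg\frac{\sqrt{t'(y_i|x_i)}-\sqrt{t(y_i|x_i)}}{\sqrt{t'(y_i|x_i)}+\sqrt{t(y_i|x_i)}} .$$

\begin{lem}\label{lemSel}
Let $\mathcal F$ be a finite deterministic set of positive conditional densities, and let $\hat{\mathcal F}$ be a nonempty subset which may depend on the data.
Let $\hat s$ minimize $\max_{t'\in\hat{\mathcal F}}\mathbf T(t,t')$ over $t\in\hat{\mathcal F}$.
With probability at least $1-1/n$,
$$h_n^2(s_0,\hat s)\le48\min_{t\in\hat{\mathcal F}}h_n^2(s_0,t)+272\,\frac{\log(n|\mathcal F|^2)}{n}.$$
\end{lem}

Steps 1 to 4 are analysed on a single event, so the same data can be used in every round.

\begin{lem}\label{lemDev}
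For $\lambda=M^Cn^{-1/2}$, with a suitable $C$, the event
$$\Omega=\big\{|\hat L(P)-L(P)|\le\lambda\|P\|_1\text{ for all $P$ of total degree at most }4k\big\}$$
has probability at least $1-1/n$.
\end{lem}

\subsection{Proof of the upper bound}\label{secUpper}
The loss is at most one.
We may therefore assume that $n$ is larger than any fixed power of $M$.
Moving $(\pi,\sigma)$ to the grid of mesh $n^{-2}$ changes the law of the sample by at most $C/n$ in total variation, and changes $s_0$ by at most $C/n^2$ for the loss $h_n^2$.
So we may also assume that $(\pi,\sigma)$ lies on the grid, after replacing $\gamma$ by $\gamma/2$.
We study the run which uses this true value, on the event $\Omega$.

\begin{prop}\label{propRound}
Suppose that $B$ has radius $\rho\geq1/n$. Then the programs of Step 1 are feasible, and
\begin{equation}\label{Fbound}
\avg\big(F_i(\mu_i)+F_i(\tilde\mu_i)\big)\le M^C\rho\,n^{-1/2},\qquad
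\avg\|\tilde\mu_i-\mu_i\|_\infty^{2k}\le M^C\rho\,n^{-1/2}.
\end{equation}
\end{prop}

\begin{proof}
We have $\|Q_\beta\|_1\le(1+R)^k\le T$.
Changing one factor at a time gives $\|Q_\beta-Q_B\|_1\le k(1+R)^{k-1}\rho\le T\rho$.
Since $Q_\beta(x_i,\mu_{ir})=0$ for all $i$ and $r$, we have $L(Q_\beta P)=0$ for every $P$.
Hence $Q_\beta$ satisfies \eqref{LP1}.

Let $Q$ be any solution of \eqref{LP1}.
On $\Omega$ it satisfies $|L(QP)|\le2T\lambda$ for the monomials $P$ of degree at most $k$.
Expanding $Q-Q_\beta$ in monomials, we get
$$L(Q^2)=L\big(Q\,(Q-Q_\beta)\big)\le2T\lambda\,\|Q-Q_\beta\|_1\le4T^2\lambda\rho .$$
In the same way, $L((y^j-m_{\beta,j})P)=0$ for every polynomial $P(x)$.
Moreover $\|y^j-m_{\beta,j}\|_1\le1+R^j\le T$ and $\|m_{\beta,j}-m_{B,j}\|_1\le jR^{j-1}\rho\le T\rho$.
So $m_{\beta,j}$ satisfies \eqref{LP2}, and every solution satisfies
$$\|m_{\beta,j}-g_j\|_n^2=L\big((y^j-g_j)(m_{\beta,j}-g_j)\big)\le4T^2\lambda\rho .$$
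Adding these bounds gives $\avg F_i(\mu_i)\le4kT^2\lambda\rho$.

The function $\sqrt{F_i}$ is $M^C$-Lipschitz on $[-R,R]^k$.
Comparing $\tilde\mu_i$ with the grid point nearest to $\mu_i$, we get $F_i(\tilde\mu_i)\le2F_i(\mu_i)+M^Cn^{-2}$.
This proves the first inequality.
The second follows from Lemma \ref{lemLabel}, because $Q(x_i,\cdot)$ is monic with $\|Q(x_i,\cdot)\|_1\le T$.
\end{proof}

\begin{prop}\label{propRefit}
Suppose that $\mathcal C$ contains $B$ and $\beta$, and that for all $B'\in\mathcal C$ and all $r$,
$$\|b_r'\|_1\le2R,\qquad\|b'_r-b_r\|_1\le\rho,\qquad\avg\big((b_r'-b_r)^tx_i\big)^4\le\nu .$$
Then the solution of \eqref{refit} satisfies $h_n^2(s_0,s_{\hat B})\le M^C(\nu+\rho n^{-1/2})$.
\end{prop}

\begin{proof}
Let $B'\in\mathcal C$ and $j\le2k-1$.
By Taylor's formula,
\begin{equation}\label{taylor}
\|m_{B',j}-\bar m_{B',j}\|_n^2\le M^C\nu .
\end{equation}
Up to a term which does not depend on $B'$, the criterion \eqref{refit} equals
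$$\sum_{j}\|\bar m_{B',j}-m_{\beta,j}\|_n^2-2\sum_j(\hat L-L)\big(y^j(\bar m_{B',j}-m_{B,j})\big).$$
The polynomials in the second sum have degree at most $4k-2$ and norm at most $M^C\rho$.
On $\Omega$, this sum is at most $M^C\rho n^{-1/2}$ in absolute value.
We compare $\hat B$ with $\beta$ and apply \eqref{taylor} to both.
This gives
$$\sum_j\|m_{\hat B,j}-m_{\beta,j}\|_n^2\le M^C(\nu+\rho n^{-1/2}).$$
We conclude by Lemma \ref{lemHell}, applied at each design point.
\end{proof}

\subsubsection*{Case (a)}
Run Steps 1 and 2 once, from $(0,R)$.
By \eqref{Fbound} and Jensen's inequality, $\avg\|\tilde\mu_i-\mu_i\|_\infty^4\le\nu_0$, with $\nu_0=M^Cn^{-1/k}$.
So $\beta$ belongs to the convex set
$$\mathcal C=\Big\{B':\ \|b_r'\|_1\le R\text{ and }\avg(\tilde\mu_{ir}-(b_r')^tx_i)^4\le\nu_0\text{ for all }r\Big\}.$$
In place of Step 3, take for $B$ any point of $\mathcal C$.
Proposition \ref{propRefit} applies with $\rho=2R$ and $\nu=16\nu_0$.
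Since $k\geq2$, it gives $h_n^2(s_0,s_{\hat B})\le M^Cn^{-1/k}$.

\subsubsection*{Case (b)}
In Step 3 take $\epsilon=(M^C\rho n^{-1/2})^{1/(2k)}$, with the constant of \eqref{Fbound}.
Then $\beta_r$ is feasible in \eqref{LP3}, so the solution $b$ satisfies $\|b\|_1\le\|\beta_r\|_1\le R$.
If $J$ is the support of $\beta_r$, it follows that $\delta=b-\beta_r$ satisfies $\|\delta_{J^c}\|_1\le\|\delta_J\|_1$.
By (RE), and since $|\delta^tx_i|\le\|\delta\|_1$,
$$\frac{\kappa^2\|\delta\|_1^2}{4d}\le\avg(\delta^tx_i)^2\le\|\delta\|_1\avg|\delta^tx_i|\le2\epsilon\|\delta\|_1 .$$
Thus $\|\delta\|_1\le8d\epsilon/\kappa^2$.
One round therefore replaces the radius $\rho$ by
$$\big(\rho_*^{2k-1}\rho\big)^{1/(2k)},\qquad\text{where }\rho_*=M^Cn^{-1/(4k-2)} .$$
Each round divides $\log(\rho/\rho_*)$ by $2k$.
After $O(\log\log n)$ rounds, $B$ has radius $\rho=2\rho_*\le1$.

Take $\mathcal C=\{B':\|b_r'-b_r\|_1\le\rho\text{ for all }r\}$.
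Proposition \ref{propRefit} applies with $\nu=\rho^4$, and gives
$$h_n^2(s_0,s_{\hat B})\le M^C\big(n^{-2/(2k-1)}+n^{-k/(2k-1)}\big)\le M^Cn^{-2/(2k-1)} .$$

\subsubsection*{Case (c)}
Assumption (S) implies (RE), so the rounds of case (b) lead to a radius $\rho\le\theta/20$.
We continue with modified rounds.
Let $I$ be the set of indices $i$ for which the coordinates of $Bx_i$ are at distance at least $\theta/2$ from each other.
It contains the indices which appear in (S).
For $i\in I$, restrict Step 2 to the grid points $\mu$ with $\|\mu-Bx_i\|_\infty\le2\rho$.
They include the point nearest to $\mu_i$, so the first bound in \eqref{Fbound} still holds.

For $i\in I$ and $r\neq r'$, both $|\mu_{ir}-\mu_{ir'}|$ and $|\tilde\mu_{ir}-\mu_{ir'}|$ are at least $\theta/4$.
The polynomial $Q(x_i,y)-\prod_{r'}(y-\mu_{ir'})$ has degree less than $k$ in $y$, and its value at $\mu_{ir'}$ is $Q(x_i,\mu_{ir'})$.
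Lagrange's formula, evaluated at $\tilde\mu_{ir}$, gives
$$(\theta/4)^{k-1}|\tilde\mu_{ir}-\mu_{ir}|\le\prod_{r'}|\tilde\mu_{ir}-\mu_{ir'}|\le|Q(x_i,\tilde\mu_{ir})|+M^C\max_{r'}|Q(x_i,\mu_{ir'})| .$$
As $\pi_r\geq\gamma$ for all $r$, we deduce that $\|\tilde\mu_i-\mu_i\|_\infty^2\le M^C(F_i(\mu_i)+F_i(\tilde\mu_i))$.

Now run Step 3 with the sum restricted to $I$ and with $\epsilon=(M^C\rho n^{-1/2})^{1/2}$.
By (S) and the argument of case (b), the new radius is $(\rho_{**}\rho)^{1/2}$, where $\rho_{**}=M^Cn^{-1/2}$.
We repeat this while $\rho>2\rho_{**}$, which takes $O(\log\log n)$ rounds, and we set $\hat B=B$.
By joint convexity of $h^2$,
\begin{equation}\label{lip}
h^2(f_\mu,f_{\mu'})\le\frac1{8\sigma^2}\sum_r\pi_r(\mu_r-\mu'_r)^2 .
\end{equation}
Hence $h_n^2(s_0,s_{\hat B})\le M^C/n$.

\subsubsection*{Rounding and selection}
In each case, $\|\hat b_r-\beta_r\|_1\le\bar\rho$ for a known $\bar\rho$ which satisfies $\bar\rho n^{-1/2}\le M^Cn^{-\alpha}$.
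Namely, $\bar\rho$ is $2R$, $4\rho_*$ or $2\rho_{**}$.
Put $\omega=1/\lceil\sqrt n\rceil$ and $N=d+\bar\rho/\omega$, so that $N\le M^Cn^{1-\alpha}$.

Round the coordinates of $\hat b_r$ independently, and without bias, to one of the two nearest points of $\omega\mathbb Z$.
For a coordinate $z$, the variance is at most $\min(\omega^2,\omega|z|)$, and the result is nonzero with probability at most $\min(1,|z|/\omega)$.
The $\ell_1$-norm of $\hat b_r$ outside the support of $\beta_r$ is at most $\bar\rho$.
So the rounded vector $\check b_r$ has at most $N$ nonzero coordinates on average, and $\avg((\check b_r-\hat b_r)^tx_i)^2$ has mean at most $N/n$.
With probability at least $1/2$, these two quantities are at most $4N$ and $4N/n$.
This can be checked, so $\lceil\log_2(kn)\rceil$ trials succeed for all $r$ with probability at least $1-1/n$.
By \eqref{lip}, we then have $h_n^2(s_0,s_{\check B})\le M^Cn^{-\alpha}$.

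Let $\mathcal F$ be the set of mixtures with $(\pi,\sigma)$ on the grid, whose coefficient vectors have at most $4N$ nonzero entries each, all in $\omega\mathbb Z\cap[-3R,3R]$.
Then $\log|\mathcal F|\le M^CN$.
A run which meets an infeasible program, or whose rounding fails, or whose output is not in $\mathcal F$, returns zero coefficients.
We apply Lemma \ref{lemSel} to the set $\hat{\mathcal F}$ of the outputs of all runs.
With probability at least $1-3/n$ we get $h_n^2(s_0,\hat s)\le M^Cn^{-\alpha}$, and the bound on the risk follows.

There are $O(n^{2k})$ runs.
Each consists of linear programs of size $(np)^{O(k)}$, of searches in grids with $(2Rn+1)^k$ points, and of at most two convex programs over $\mathcal C$.
It is enough to solve the latter, and to read the data and evaluate $\mathbf T$, with polynomially many digits, since the resulting errors are absorbed in the bounds above.
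The total time is polynomial. \qed

\subsection{Proof of the lower bound}\label{secLower}
An instance of \emph{Label Cover} is a bipartite graph $(V,\mathcal E)$ with a map $\phi_e:\{1,\dots,\ell\}\to\{1,\dots,\ell\}$ for each edge $e=(v,v')$.
A labelling $j^*:V\to\{1,\dots,\ell\}$ satisfies $e$ if $\phi_e(j^*(v))=j^*(v')$.
We use the following consequence of the PCP theorem \cite{ALMSS} and of the parallel repetition theorem \cite{Raz}.

\begin{quote}
\emph{For every $\varepsilon>0$ there is $\ell$ such that it is NP-hard to distinguish the instances in which some labelling satisfies all the edges from those in which no labelling satisfies more than a fraction $\varepsilon$ of the edges.}
\end{quote}

We take $\varepsilon=1/(4K^2)$, and $u,u'$ as in Lemma \ref{lemTwins}.
In this subsection, constants depend only on $\pi$, $K$ and $A_\beta$.
For a small rational constant $\eta_0\le1$, put $\eta=\eta_0n^{-1/(4k-2)}$ if $\gamma(\pi)>0$, and $\eta=\eta_0$ if $\gamma(\pi)=0$.
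Suppose that the conclusion of Theorem \ref{thmLower} fails for some $\hat s$ and $a$.
Then for all large $p$, and for all the designs and coefficients allowed in the theorem, the risk of $\hat s$ is at most
\begin{equation}\label{contra}
c'\,\eta^4/\log^2(e/\eta),
\end{equation}
where $c'$ is as small as we wish if $c$ is small.
We build from $\hat s$ a randomized algorithm for Label Cover.

\subsubsection*{The design}
Let $p$ be the smallest power of two larger than $(\ell+1)|V|+|\mathcal E|$.
Small instances are solved directly, so we may assume that $p$ is large.
Index some of the canonical vectors of $\R^p$ as $\mathbf e_{v,j}$, for $v\in V$ and $0\le j\le\ell$, and call the others idle.
We use three types of vectors $\xi\in\R^p$, which we call rows:
\begin{itemize}
\item[(I)] $\xi_{v,S}=\mathbf e_{v,0}+\sum_{j\in S}\mathbf e_{v,j}$, for $S\subset\{1,\dots,\ell\}$ with $|S|\le2$;
\item[(II)] $\xi_v=\sum_{j=1}^\ell\mathbf e_{v,j}$;
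\item[(III)] $\xi_{e,j'}=\sum_{j:\phi_e(j)=j'}\mathbf e_{v,j}-\mathbf e_{v',j'}$, for $e=(v,v')$ and $1\le j'\le\ell$; the idle vectors; the zero vector.
\end{itemize}
The \emph{basic} rows are the $\xi_{v,S}$ with $|S|\le1$ and the idle vectors.
They form a block-diagonal $p\times p$ matrix, whose inverse has operator norm at most $1+\sqrt\ell$.
The \emph{block} of an edge $e=(v,v')$ consists of the rows of type I of $v$ and $v'$, of $\xi_v$, of the $\xi_{e,j'}$ and of the zero vector.
Its size $\ell'$ depends only on $\ell$.

We form a list of $n=p^a$ rows.
Each basic row is repeated $n/(2p)$ times, each block is repeated $\lfloor n/(2\ell'|\mathcal E|)\rfloor\geq n/(4\ell'|\mathcal E|)$ times, and the list is completed with zero vectors.
Let $W$ be the symmetric Walsh-Hadamard matrix, which has entries $\pm1$ and satisfies $W^2=pI_p$.
The design point attached to the row $\xi$ is $x(\xi)=W\xi/(\ell+2)$.
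It belongs to $[-1,1]^p$, because $\|\xi\|_1\le\ell+2$.
The basic rows alone give
$$\avg x_ix_i^t\succeq\kappa^2I_p,\qquad\kappa^{-2}=2(\ell+2)^2(1+\sqrt\ell)^2 .$$

\subsubsection*{The responses}
The algorithm draws independent responses, with density $f_{\eta u}$ for the rows of type I, $f_{\eta(u'-u)}$ for those of type II, and $\Phi(\cdot|0,1)$ for those of type III.
It then runs $\hat s$ on this sample.

Suppose that a labelling $j^*$ satisfies all the edges, and put
$$\vartheta_r=\eta\sum_{v\in V}\big(u_r\,\mathbf e_{v,0}+(u'_r-u_r)\,\mathbf e_{v,j^*(v)}\big),\qquad\beta_r=\frac{\ell+2}{p}W\vartheta_r .$$
Then $\|\beta_r\|_\infty\le2(\ell+2)\eta\le A_\beta$ if $\eta_0$ is small, and $\beta_r^tx(\xi)=\vartheta_r^t\xi$.
The vector of means $\mu(\xi)=\beta x(\xi)$ is therefore $\eta u$ or $\eta u'$ for type I, $\eta(u'-u)$ for type II, and $0$ for type III.

The simulated sample thus differs from a sample of the model \eqref{model} only in that $f_{\eta u'}$ is replaced by $f_{\eta u}$ at some rows.
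If $\gamma(\pi)=0$, these densities are equal.
Otherwise Lemma \ref{lemHell} gives $h^2(f_{\eta u},f_{\eta u'})\le C\eta^{4k-2}=C\eta_0^{4k-2}/n$.
Since $h^2$ is subadditive on products, the laws of the two samples are within $1/8$ in total variation when $\eta_0$ is small.

Put $\delta=c''\eta^2/\log(e/\eta)$, for a small constant $c''$ chosen below.
Call a row \emph{good} if $h^2(s_0(\cdot|x(\xi)),\hat s(\cdot|x(\xi)))\le\delta^2$.
Call an edge good if all the rows of its block are good.
If more than half of the edges are bad, then $h_n^2(s_0,\hat s)\geq\delta^2/(8\ell')$.
Take $c'\le(c'')^2/(64\ell')$ in \eqref{contra}.
By Markov's inequality, at least half of the edges are good with probability at least $7/8$ under the model, hence with probability at least $3/4$ for the simulated sample.

\subsubsection*{Second moments}
Call a component of $\hat s$ \emph{heavy} if $\hat\pi_r\geq30\delta^2$, and put $\tau=2+2\sqrt{\log(1/\delta)}$.
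Fix a good row.
The true means lie in $[-2,2]$, so $s_0$ gives mass at most $2\delta^2$ to $\{|y|>\tau\}$.
By the triangle inequality in $L^2$, the mass given to this set by $\hat s$ is at most $8\delta^2$.
A Gaussian law whose mean or standard deviation exceeds $\tau$ in absolute value gives it mass more than $0.3$.
So the heavy components have their means at this row, and their standard deviations, bounded by $\tau$.

Let $\hat s^{\,\mathrm h}$ be the sum of the heavy terms of $\hat s$.
Then $\|\sqrt{\hat s}-\sqrt{\hat s^{\,\mathrm h}}\|_2^2\le30K\delta^2$.
By the Cauchy-Schwarz inequality,
$$\Big|\int y^2(\hat s^{\,\mathrm h}-s_0)\Big|\le\big\|\sqrt{\hat s^{\,\mathrm h}}-\sqrt{s_0}\big\|_2\Big(2\int y^4(\hat s^{\,\mathrm h}+s_0)\Big)^{1/2}\le C\delta\tau^2 .$$
Put $\Delta^2=\eta^2m_2(u'-u)>0$, and define a linear map with values in a space of dimension at most $K$ by
$$w(\xi)=\Delta^{-1}\big(\sqrt{\hat\pi_r}\,\hat\beta_r^tx(\xi)\big)_{r\text{ heavy}} .$$
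At the row $\xi$, we have $\int y^2\hat s^{\,\mathrm h}=\Delta^2\|w(\xi)\|_2^2+\sum_{r\text{ heavy}}\hat\pi_r\hat\sigma_r^2$ and $\int y^2s_0=m_2(\mu(\xi))+1$.
We subtract the same identities for the zero row.
For every row of a good edge, this gives
\begin{equation}\label{second}
\big|\,\|w(\xi)\|_2^2-\Delta^{-2}m_2(\mu(\xi))\big|\le C\delta\tau^2\eta^{-2}\le\zeta:=\frac1{100\ell^3},
\end{equation}
provided that $c''$ is small enough.

\subsubsection*{Decoding}
Put $w_{v,j}=w(\mathbf e_{v,j})$ and
$$\Lambda_v=\{1\le j\le\ell:\ \|w_{v,j}\|_2^2\geq1/(8\ell)\}.$$
Let $e=(v,v')$ be a good edge.
For distinct $j_1,j_2\geq1$,
$$2\langle w_{v,j_1},w_{v,j_2}\rangle=\|w(\xi_{v,\{j_1,j_2\}})\|_2^2-\|w(\xi_{v,\{j_1\}})\|_2^2-\|w(\xi_{v,\{j_2\}})\|_2^2+\|w(\xi_{v,\emptyset})\|_2^2 .$$
As $m_2(u)=m_2(u')$, the quantity $m_2(\mu(\xi))$ is the same for these four rows.
So \eqref{second} gives $|\langle w_{v,j_1},w_{v,j_2}\rangle|\le2\zeta$.
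The Gram matrix of $(w_{v,j})_{j\in\Lambda_v}$ is then strictly diagonally dominant.
These vectors are linearly independent, and $|\Lambda_v|\le K$.
The same holds for $v'$.

The row $\xi_v$ gives $\sum_{j\geq1}\|w_{v,j}\|_2^2\geq1-\zeta-2\ell^2\zeta\geq1/2$.
Hence some $j\geq1$ has $\|w_{v,j}\|_2^2\geq1/(2\ell)$, and it belongs to $\Lambda_v$.
For $j'=\phi_e(j)$, the row $\xi_{e,j'}$ gives
$$\|w_{v',j'}\|_2\geq\Big\|\sum_{j_1:\phi_e(j_1)=j'}w_{v,j_1}\Big\|_2-\sqrt\zeta\geq\Big(\frac1{2\ell}-2\ell^2\zeta\Big)^{1/2}-\sqrt\zeta\geq\frac1{2\sqrt\ell},$$
so that $j'\in\Lambda_{v'}$.
Every good edge therefore satisfies
\begin{equation}\label{accept}
|\Lambda_v|\le K,\qquad|\Lambda_{v'}|\le K,\qquad\phi_e(\Lambda_v)\cap\Lambda_{v'}\neq\emptyset .
\end{equation}

The algorithm computes the lists $\Lambda_v$ from the output of $\hat s$, and accepts if at least half of the edges satisfy \eqref{accept}.
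It accepts a satisfiable instance with probability at least $3/4$.
Conversely, suppose that it accepts.
Drawing independent uniform labels from the nonempty lists then satisfies on average a fraction at least $1/(2K^2)>\varepsilon$ of the edges.
So it never accepts an instance of the second kind.

Finally, $\eta$, $u$ and $u'$ are explicit algebraic numbers, and $\delta$ may be rounded to a rational number.
The polynomially many digits of the responses that $\hat s$ can read are simulated in polynomial time, up to an error $1/8$ in total variation.
The acceptance probability of a satisfiable instance remains above $1/2$.
This gives $\mathrm{NP}=\mathrm{RP}$, a contradiction. \qed

\section{Appendix: technical results}

\subsection{Divided differences}
Let $z_0,\dots,z_j\in\mathbb C$, with repetitions allowed.
Let $U$ be the union of the closed discs of radius $\varrho$ centred at these points.
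If $g$ is holomorphic near $U$, then
\begin{equation}\label{divdiff}
|g[z_0,\dots,z_j]|\le(j+1)\,\varrho^{-j}\sup_U|g| .
\end{equation}
Indeed, the divided difference is the Cauchy integral of $g(z)/\prod_l(z-z_l)$ over the boundary of $U$.
The length of this boundary is at most that of the $j+1$ circles, and each of its points is at distance at least $\varrho$ from every $z_l$.

Below we write $G_\mu=\sum_r\pi_r\delta_{\mu_r}$.

\subsection{Proof of Lemma \ref{lemLabel}}
The roots $z_0,\dots,z_{k-1}$ of $Q$ have modulus at most $T$.
Let $D=\|\mu-\mu'\|_\infty>0$ be attained at the index $r$, and put $\varrho=D/(6k)\le T$.
Consider the $3k$ real numbers formed by the coordinates of $\mu$ and $\mu'$ and by the real parts of the roots.
They cut the interval between $\mu_r$ and $\mu_r'$ into at most $3k-1$ pieces.
So this interval contains a point $\tau$ at distance more than $\varrho$ from all of them.

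Let $g(z)=\mathbf 1\{\operatorname{Re}z<\tau\}$, which is holomorphic off a vertical line.
At each atom $y$ of $G_\mu$ or $G_{\mu'}$, Newton's formula reads
$$g(y)=\sum_{j=0}^{k-1}g[z_0,\dots,z_j]\prod_{l<j}(y-z_l)+g[z_0,\dots,z_{k-1},y]\,Q(y).$$
We integrate it against $G_\mu-G_{\mu'}$.
The sets $\{r':\mu_{r'}<\tau\}$ and $\{r':\mu'_{r'}<\tau\}$ differ at the index $r$, so the left side is at least $\gamma(\pi)$ in absolute value.

Put $\chi=\sqrt{F(\mu)}+\sqrt{F(\mu')}$.
Then $|m_j(\mu)-m_j(\mu')|\le\chi$ for $j<k$, and $\int|Q|\,d(G_\mu+G_{\mu'})\le\chi$.
The term $j=0$ integrates to zero.
By \eqref{divdiff},
$$\gamma(\pi)\le\sum_{j=1}^{k-1}(j+1)\varrho^{-j}(2T)^j\chi+(k+1)\varrho^{-k}\chi\le C_k(T/D)^k\chi .$$
The lemma follows by squaring. \qed

\subsection{Proof of Lemma \ref{lemHell}}
Let $z_0,\dots,z_{2k-1}$ be the coordinates of $\mu$ and $\mu'$.
For $y\in\R$, let $g_y(z)=\Phi(y|z,\sigma^2)$, which is an entire function of $z$.
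It agrees at these points with its Newton interpolant, so
$$f_\mu(y)-f_{\mu'}(y)=\sum_{j=1}^{2k-1}g_y[z_0,\dots,z_j]\int\prod_{l<j}(z-z_l)\,d(G_\mu-G_{\mu'})(z).$$
Each integral is at most $(2R)^{2k}\chi$ in absolute value, where $\chi=\max_{j\le2k-1}|m_j(\mu)-m_j(\mu')|$.
On the disc of radius $\sigma$ centred at $z_l$, we have $|g_y|\le g_y(z_l)\,e^{|y-z_l|/\sigma+1/2}$.
By \eqref{divdiff},
$$\big(f_\mu(y)-f_{\mu'}(y)\big)^2\le CR^{4k}\chi^2\sum_lg_y(z_l)^2e^{2|y-z_l|/\sigma}.$$
Moreover $f_\mu(y)+f_{\mu'}(y)\geq g_y(z_l)\min_r\pi_r$ for every $l$.
Therefore
$$h^2(f_\mu,f_{\mu'})\le\int\frac{(f_\mu-f_{\mu'})^2}{f_\mu+f_{\mu'}}\le CR^{4k}\chi^2\sum_l\int g_y(z_l)e^{2|y-z_l|/\sigma}dy .$$
Each of the last integrals equals $Ee^{2|Z|}$, with $Z\sim N(0,1)$. \qed

\subsection{Proof of Lemma \ref{lemTwins}}
If $\gamma(\pi)=0$, two distinct sets $I$ and $I'$ have the same total weight.
We take for $u$ and $u'$ their indicator vectors.

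Otherwise the proportions are distinct, and we may assume that $\pi_1$ is the smallest.
For $c=(c_2,\dots,c_k)\in(1,\infty)^{k-1}$, we look for points $-1<a_2<b_2<\dots<a_k<b_k<1$ such that the step function $D=1-\sum_{r\geq2}c_r\mathbf 1_{[a_r,b_r]}$ satisfies
\begin{equation}\label{markov}
\int_{-1}^1D(y)\,y^j\,dy=0,\qquad0\le j\le2k-3 .
\end{equation}
A solution for $c_r=\pi_r/\pi_1$ proves the lemma, with $u=(1,a_2,\dots,a_k)$ and $u'=(-1,b_2,\dots,b_k)$.
We show that the set of $c$ for which a solution exists is nonempty, open and closed in the connected set $(1,\infty)^{k-1}$.

\emph{It contains $(2,\dots,2)$.}
We use the classical function of Markov, $D(\cos t)=\operatorname{sign}\sin((2k-1)t)$ for $t$ in the upper half-circle.
Its sine series has no frequency below $2k-1$.
The function $\cos^jt\,\sin t$ is a sine polynomial of degree $j+1\le2k-2$, so \eqref{markov} holds.

\emph{It is open.}
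The Jacobian of the $2k-2$ equations \eqref{markov} with respect to the $2k-2$ endpoints is a Vandermonde matrix with distinct nodes, whose columns are multiplied by $\pm c_r$.
It is invertible, and the implicit function theorem applies.
This also shows that the solutions are algebraic when $c$ is rational.

\emph{It is closed.}
Consider solutions for a sequence of parameters converging in $(1,\infty)^{k-1}$.
Along a subsequence the endpoints converge, and the limit $D$ satisfies \eqref{markov}.
It takes the values $1$ and $1-c_r<0$, so it is nonzero almost everywhere.
If one of its $2k-1$ intervals were reduced to a point, $D$ would change sign at most $2k-3$ times.
A polynomial of degree at most $2k-3$ would then have the sign of $D$ almost everywhere, which contradicts \eqref{markov}. \qed

\subsection{Proof of Lemma \ref{lemSel}}
The argument is that of \cite{BB}; we include it for completeness.
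Let $s,t,t'$ be densities, and put $\psi=(\sqrt{t'}-\sqrt t)/(\sqrt{t'}+\sqrt t)$ and $g=(\sqrt t+\sqrt{t'})/2$.
Let $A=\|\sqrt s-\sqrt t\|_2$ and $A'=\|\sqrt s-\sqrt{t'}\|_2$.
We write $s=g^2+2g(\sqrt s-g)+(\sqrt s-g)^2$, and use $\int\psi g^2=0$ and $|\psi|\le1$. This gives
$$\int\psi s\le\frac{A^2-A'^2}2+\frac{(A+A')^2}4\le\frac54A^2-\frac18A'^2=\frac52h^2(s,t)-\frac14h^2(s,t'),$$
$$\int\psi^2s\le2\int\psi^2g^2+2\|\sqrt s-g\|_2^2\le4\big(h^2(s,t)+h^2(s,t')\big).$$
Put $z=\log(n|\mathcal F|^2)/n$.
By Bernstein's inequality and a union bound, with probability at least $1-1/n$ we have, for all $t,t'\in\mathcal F$,
$$\mathbf T(t,t')\le3h_n^2(s_0,t)-\tfrac18h_n^2(s_0,t')+17z .$$
Let $t\in\hat{\mathcal F}$.
Since $\mathbf T$ is antisymmetric, the definition of $\hat s$ gives, on this event,
$$\tfrac18h_n^2(s_0,\hat s)-3h_n^2(s_0,t)-17z\le\mathbf T(\hat s,t)\le\max_{t'\in\hat{\mathcal F}}\mathbf T(t,t')\le3h_n^2(s_0,t)+17z .$$
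This is the stated inequality. \qed

\subsection{Proof of Lemma \ref{lemDev}}
By linearity it is enough to consider the monomials $x^ay^j$ of degree at most $4k$.
There are at most $(p+2)^{4k}$ of them.
Let $q=\log(n(p+2)^{4k})\geq2$.
The definition of $H_j$ and Jensen's inequality give
$$\big(E|H_j(y_i)|^q\big)^{1/q}\le\big(R+2\sigma\sqrt{qj}\big)^j\le M^C .$$
Since $|x_i^a|\le1$, symmetrization and the inequalities of Khintchine and Minkowski give
$$\big(E|(\hat L-L)(x^ay^j)|^q\big)^{1/q}\le2\sqrt{q/n}\;M^C .$$
By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-q}$.
A union bound over the monomials ends the proof. \qed

\end{document}
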